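# Compete with All Policies at Once: The Attainable Coverage Guarantees of Offline Preference Fine-Tuning, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline preference fine-tuning often promise that one learned policy competes with every comparator simultaneously, with a gap that grows with the comparator's coverage coefficient. Wang and Ge (2026) prove such a guarantee for a density-based support constraint. However, their bound is exponential in the reward range $R$ and contains a term linear in coverage. We determine how far it can be improved.

We consider $n$ Bradley–Terry comparisons, a realizable reward class of log-size at most $d$ with $2\log n\le d\le n$, and known prompt and reference distributions. For every $R\ge1$, we show that a single inequality between pairs of coverage levels characterizes all attainable simultaneous guarantees, up to a factor $O(\log^2 n)$. The lower bound applies to every learner. The upper bound uses a support constraint whose threshold is selected from the data.

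It follows that the best rates for different coverage levels cannot always be attained together. Up to logarithms, the unavoidable loss is a factor $\min\{R^{1/6},(n/d)^{1/21}\}$, which is polynomial in $n/d$ when labels are nearly noiseless. When $R\ge n$, the linear coverage term is necessary, and every attainable guarantee is matched up to a logarithm by a fixed support threshold.

## 1. Introduction

Offline preference data are informative only about responses that the reference policy is likely to produce. A learner should therefore be very close to well-covered policies and reasonably close to poorly covered ones. Since it does not know which comparator will matter, it should meet these requirements at the same time.

Wang and Ge (2026, Theorem 3.4.3) give a guarantee of this kind in their study of responses to online reviews. They analyze a fitted reward with a KL penalty of weight $\beta$ and an inverse-density penalty of weight $\lambda$. Write $C^\pi=\mathbb E_\pi[1/\pi_{\rm ref}]$ and $t=\log(|\Pi|/\delta)/n$. Their bound holds with probability $1-\delta$ for all policies $\pi$ simultaneously:

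$$\mathcal V(\pi)-\mathcal V(\hat\pi)\le(1+e^R)^2\sqrt{2C^\pi t}+(\beta+\lambda)C^\pi+\frac{(1+e^R)^4t}{2\lambda}.\tag{1}$$

However, three questions remain. *First*, the best $\lambda$ depends on the comparator. Can one learner attain the best rate at every coverage level, or must something like the term $\lambda C^\pi$ remain? *Second*, Equation 1 is vacuous once $R\ge\log n$. The quantity $R$ measures reward differences in units of label noise, so large $R$ includes nearly noiseless labels. This case is relevant to Wang and Ge, who assign their labels by a deterministic rule. What can be guaranteed there? *Third*, is a density penalty enough in that case, or is a hard constraint needed?

We answer these questions in the statistical model of their theorem. The obstacle is that nearly noiseless comparisons reveal which response is better, but not by how much. Suppose a rare response wins on most reviews and loses on a few that the learner cannot locate. If its wins are large, the learner must use it to keep up with a poorly covered comparator. If its wins are small, using it loses to a well-covered comparator. The two cases produce essentially the same data. We quantify this obstacle and show that, apart from the usual estimation error and logarithmic factors, it is the only one.

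## 2. LITERATURE REVIEW

### 2.1 Single-Policy Coverage

With observed rewards, pessimism adapts to unknown coverage (Rashidinejad et al. 2021). With preferences, confidence-set methods give single-policy guarantees whose constants are exponential in $R$ (Zhu et al. 2023, Zhan et al. 2023). The coefficient $C^\pi$ appears in Gabbianelli et al. (2024) and L. Wang et al. (2024), and the latter use it as a penalty.

The closest result to Equation 1 is Theorem 3.1 of Huang et al. (2024). It has the same three-term form with the smaller coefficient $\bar C^\pi=\mathbb E_\pi[\pi/\pi_{\rm ref}]$, and its weight must also be tuned to the comparator. Our characterization holds for both coefficients.

The lower bounds of Zhan et al. (2023) and Kim et al. (2026) treat one coverage level at a time. We know of no earlier trade-off between coverage levels in preference learning.

### 2.2 Nearly Noiseless Preferences

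Chen et al. (2025) avoid exponential dependence on $R$ through online exploration. Hanneke et al. (2026) consider noiseless comparisons in inference-time alignment. The loss caused by observing ranks instead of utilities is the subject of distortion in social choice (Procaccia and Rosenschein 2006). In our setting this loss vanishes with more data, but it restricts the attainable rates.

### 2.3 Support Constraints and Adaptation

Support constraints come from offline reinforcement learning (Fujimoto et al. 2019, Kumar et al. 2019). Our bound for a fixed threshold resembles the best-of-$N$ bound of Huang et al. (2025), which assumes a small squared reward error. Our threshold selection follows the idea of Lepski (1991), and our treatment of $\bar C^\pi$ uses the Poisson functional representation of Li and El Gamal (2018). Trade-offs among several guarantees have precedents in estimation (Brown and Low 1996) and bandits (Lattimore 2015).

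## 3. ATTAINABLE SIMULTANEOUS GUARANTEES

### 3.1 Overview

A *problem* consists of finite sets of reviews and responses, a review distribution $\rho$, a reference policy $\mu=\pi_{\rm ref}$, and a class $\mathcal R$ of at most $e^d$ reward functions with values in $[0,R]$. The learner knows the problem but not the true reward $r^*\in\mathcal R$. The class $\mathcal R$ plays the role of the implicit rewards of $\Pi$ in Equation 1.

The learner receives $n$ independent samples. Each consists of $x\sim\rho$, independent responses $y,y'\sim\mu(\cdot|x)$, and a label preferring $y$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$, where $\sigma$ is the logistic function. The learner may randomize and may output any policy $\hat\pi$. The value of a policy is $\mathcal V(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}r^*(x,y)$.

Throughout, we assume

$$R\ge1,\qquad n\ge100,\qquad 2\log n\le d\le n,\qquad t=d/n.$$

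A *profile* is a nondecreasing function $\psi:[2,\infty)\to(0,\infty)$. It is *attainable* if every problem has a learner such that, for every $r^*\in\mathcal R$, with probability at least $0.9$,

$$\mathcal V(\pi)-\mathcal V(\hat\pi)\le R\,\psi(C)\quad\text{for all }C\ge2\text{ and all }\pi\text{ with }C^\pi\le C.\tag{2}$$

Values $\psi(C)\ge1$ promise nothing. We call a profile *balanced* if

$$\psi(C)+\frac{\psi(C')}{R}\ \ge\ \sqrt{C\,t\,\min\Big\{e^R,\frac{C'}{\psi(C')}\Big\}}\quad\text{whenever }2\le C\le C'\text{ and }\psi(C')<1.\tag{3}$$

Increasing a balanced profile keeps it balanced. The case $C=C'$ of Equation 3 corresponds, up to constants, to the benchmark

$$\psi_*(C)=\min\big\{1,\ (C^2t)^{1/3},\ \sqrt{e^RCt}\big\}.$$

Our two theorems show that attainable and balanced profiles coincide up to logarithmic factors. Table 1 summarizes the results.

Table 1. Questions, earlier knowledge and our results.

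| Question | Earlier knowledge | Our result |
|---|---|---|
| Can all coverage levels be served optimally at once? | Pessimism does so for bounded $R$ | The loss is $\min\{R^{1/6},t^{-1/21}\}$, up to logarithms |
| What is attainable for large $R$? | Equation 1 is vacuous | The balanced profiles, up to logarithms |
| Is a density penalty enough? | It yields Equation 1 | It can lose $R/6$ at every weight when $R\ge1600\,n\log n$ |

### 3.2 Lower Bound for Every Learner

**Theorem 3.2.** Under the assumptions of Section 3.1, if $\psi$ is attainable, then $L\psi$ is balanced, where

$$L=160R^2\ \text{ if }R<4\log n,\qquad L=10^6\log n\ \text{ if }R\ge4\log n.$$

The proof is in Appendix A-1.

*Remarks:* The hard problems have three responses and deterministic comparators. Because $\bar C^\pi\le C^\pi$, the theorem also applies to guarantees stated with $\bar C^\pi$. We have not optimized the constants.

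### 3.3 Attaining Every Balanced Profile with a Support Constraint

Let $\hat r$ be a maximum likelihood estimate in $\mathcal R$. For each review $x$, we form a list of *candidates* $(y,T)$, where $y$ is a response and $T$ is its cost. We consider two lists.

- The *density list* contains every $y$ with $\mu(y|x)>0$, at cost $T=1/\mu(y|x)$.
- The *sampled list* contains independent draws from $\mu(\cdot|x)$. Their costs are the arrival times of an independent Poisson process of rate one.

Let $\tau=T-T_{\min}$, where $T_{\min}$ is the least cost in the list. For a threshold $K>0$, define

$$U_K=\max\{\hat r(x,y)-\tau/K:\ (y,T)\text{ is a candidate with }\tau\le K\}.\tag{4}$$

Let $\hat\pi_K$ return the maximizing response, with ties broken by a fixed rule. With the density list, this is an inverse-density penalty combined with a hard support constraint. Note that $U_K\in[0,R]$ and that $U_K$ is nondecreasing in $K$.

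Given a balanced profile with $\psi(2)<1$, we select the threshold in three steps.

1. Set $\epsilon_j=2^j\psi(2)$ for $j=0,\dots,J$, where $J$ is the last index with $\epsilon_J<1$. Put
$$B_j=\sup\{C:\psi(C)\le\epsilon_j\},\qquad K_j=\max_{l\le j}B_l/\epsilon_l.$$
2. For $j\ge1$, compute the clipped gain $G_j=\mathbb E\min\{1,U_{K_j}-U_{K_{j-1}}\}$. The expectation is over $x\sim\rho$ and one list shared by all thresholds.
3. Output $\hat\pi_{K_j}$ for the largest $j\ge1$ with $G_j\ge300\epsilon_j$. If there is no such $j$, use $j=0$.

If $\psi(2)\ge1$, output any policy.

**Theorem 3.3.** Under the assumptions of Section 3.1, let $\psi$ be balanced and use the density list. With probability at least $1-e^{-d}$, the output satisfies

$$\mathcal V(\pi)-\mathcal V(\hat\pi)\le2000\,R\,\psi(C)$$

for all $C\ge2$ and all $\pi$ with $C^\pi\le C$. On the same event, every fixed threshold $K$ satisfies

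$$\mathcal V(\pi)-\mathcal V(\hat\pi_K)\le R\big(3C/K+17\sqrt{CKt}\big).\tag{5}$$

With the sampled list, both bounds hold for all $\pi$ with $\bar C^\pi\le C$.

The proof is in Appendix A-3.

*Remarks:* The clipping in Step 2 explains the term $\psi(C')/R$ in Equation 3. Up to estimation error, a clipped gain $G$ represents a true gain between $G$ and $RG$. Declining a gain may therefore cost $R$ times as much as accepting it is sure to earn.

## 4. EVALUATION OF THE POSSIBLE IMPROVEMENTS

The assumptions of Section 3.1 remain in force. The proofs for this section are in Appendix A-5.

### 4.1 The Price of a Simultaneous Guarantee

**Corollary 4.1.**

(i) For each $C_0\ge2$, the infimum of $\psi(C_0)$ over attainable profiles lies between $\psi_*(C_0)/(640\log n)$ and $2000\,\psi_*(C_0)$.

(ii) Let $A_*=\min\{R^{1/6},t^{-1/21}\}$. The infimum of the numbers $A$ for which $A\psi_*$ is attainable is $\Omega(A_*/\log^2n)$ and $O(A_*\log n)$, with universal constants.

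Thus $\psi_*$ is essentially the best rate for a learner tuned to one coverage level. Serving all levels together costs a further factor $A_*$, up to logarithms.

### 4.2 The Linear Coverage Term

**Corollary 4.2.** Let $R\ge n$. For every attainable $\psi$, there is a $K\ge2$ such that

$$\psi(C)\ \ge\ \frac{\min\{1,\ C/K+\sqrt{CKt}\}}{7\cdot10^6\log n}\qquad\text{for all }C\ge2.$$

By Equation 5, a fixed threshold then matches the whole profile within a factor $O(\log n)$. In this regime, data-driven tuning cannot remove the linear term from the worst-case guarantee. Table 2 shows three of the available choices.

Table 2. Optimal trade-offs for $R\ge n$, ignoring constants and logarithms.

| Threshold $K$ | Gap at $C=2$ | Largest coverage with a nontrivial guarantee |
|---|---|---|
| $t^{-1/3}$ | $Rt^{1/3}$ | $t^{-1/3}$ |
| $t^{-3/7}$ | $Rt^{2/7}$ | $t^{-3/7}$ |
| $t^{-1/2}$ | $Rt^{1/4}$ | $t^{-1/2}$ |

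For example, a tuned learner needs about $dC^2$ samples to compete at coverage $C$. A learner that also keeps the optimal rate at constant coverage needs about $dC^3$.

### 4.3 Removing the Hard Constraint

**Proposition 4.3.** Let $R\ge1600\,n\log n$. There is a problem with two reward functions, and a true reward whose optimal policy has $C^{\pi^*}\le4$, for which the following holds with probability at least $0.9$. For all $\beta,\lambda\ge0$, and for both $\varphi(s)=s$ and $\varphi(s)=\log s$, every maximizer over all policies of

$$\mathbb E_\pi[\hat r-\lambda\varphi(1/\mu)]-\beta\,\mathbb D_{\rm KL}[\pi\,\|\,\mu]$$

has value at most $\mathcal V(\pi^*)-R/6$.

The first choice of $\varphi$ gives the objective behind Equation 1. Hence a sharper analysis of that objective cannot yield Theorem 3.3.

## 5. CONCLUSION AND DISCUSSION

### 5.1 Research Contribution

For finite realizable reward classes and known $\rho$ and $\mu$, we characterized the simultaneous coverage guarantees of offline preference learning up to $O(\log^2n)$. The exponential factor in Equation 1 can be removed, at the cost of a slower rate in $n$. When $R\ge n$, the linear coverage term cannot be removed by any learner.

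### 5.2 Practical Implication

With nearly deterministic labels, the level of conservatism involves a choice that preference data cannot always settle. A high win rate is compatible with many small gains and a few large losses. Distinguishing these cases requires information about the size of reward differences.

### 5.3 Future Work

*First*, the logarithmic gap between our theorems remains open. *Second*, one comparator in our lower bound is slightly suboptimal, as Equation 1 permits. We do not rule out adaptation when the only comparator is an optimal policy. *Third*, our model draws both responses from the reference policy. Constructed preference pairs require a separate analysis.

# Appendix A-1

We prove Theorem 3.2, using the two lemmas in Appendix A-2.

If $R<4\log n$, Lemma A-2-1 gives $160R^2\psi\ge R\psi_*$. The latter profile is balanced by Lemma A-2-2, which settles this case.

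Now let $R\ge4\log n$ and $L=10^6\log n$. Suppose that $L\psi$ violates Equation 3 at some $C\le C'$. Write $\psi_1=\psi(C)$ and $\psi_2=\psi(C')$. Then

$$L\psi_2<1,\qquad L(\psi_1+\psi_2/R)<Q:=\sqrt{\frac{CC't}{L\psi_2}}.\tag{6}$$

**Step 1: Parameters.** Lemma A-2-1 gives $\psi_*(C')\le320\psi_2\le L\psi_2<1$. Since $e^RC't>1$, we have $\psi_*(C')^3=C'^2t$. Therefore

$$2\sqrt t\le Q\le\psi_*(C')\le320\psi_2.$$

Set

$$g=2\log n,\quad P=32\psi_2,\quad N=\lceil500P/Q\rceil,\quad q=P/N,\quad m=\lfloor d/\log n\rfloor-1.$$

Then $500P<1$ and $P\ge Q/10$. It follows that $50\le N\le n$ and $Q/1000\le q\le Q$. Also, $m\ge d/(3\log n)$. Equation 6 now gives

$$\psi_1+\frac{2gP}{R}\le\frac{128\log n}{L}\,Q\le\frac q4.\tag{7}$$

**Step 2: The problem.** There are $m$ groups of $N$ reviews, and each of these reviews has mass $P/(mN)$. There are three responses $y_0,y_1,y_2$. On the grouped reviews, let

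$$\mu(y_1)=4q/C,\qquad\mu(y_2)=4P/C',\qquad\mu(y_0)=1-\mu(y_1)-\mu(y_2)\ge1/2.$$

One further review has mass $1-P$. There, $\mu(y_0)=1$, all rewards are zero, and our comparators play $y_0$.

For each set $S$ containing one review from each group, define two reward functions by their values on $(y_0,y_1,y_2)$:

| | $x\in S$ | $x\notin S$ |
|---|---|---|
| $r_S^{\rm high}$ | $(0,R,g)$ | $(0,g,R)$ |
| $r_S^{\rm low}$ | $(0,R,g)$ | $(0,g,2g)$ |

These values lie in $[0,R]$ because $R\ge2g$. The class has at most $2N^m\le n^{m+1}\le e^d$ members.

**Step 3: What the guarantee requires.** Take a learner attaining $\psi$ on this problem. Let $p_x=\hat\pi(y_1|x)$ for each grouped review, and put

$$X=\frac1m\sum_{x\in S}p_x,\qquad Y=\frac1{mN}\sum_xp_x.$$

Under $r_S^{\rm high}$, compare with the optimal policy, which plays $y_1$ on $S$ and $y_2$ off $S$. Its coverage is at most $1+C/4+C'/4\le C'$. The learner's gap is at least $(R/2)P(Y-1/N)$. Equation 2 therefore forces $Y\le1/16+1/N\le1/8$.

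Under $r_S^{\rm low}$, compare with the policy that plays $y_1$ on $S$ and $y_0$ off $S$. Its coverage is at most $1+P+C/4\le C$. The learner's gap is at least $(R/2)q(1-X)-2gP$. Equations 2 and 7 therefore force $X\ge1/2$.

The two rewards rank the responses identically. Consider the *noiseless experiment*, in which the better response always wins and ties are settled by a fair coin. Every nonzero reward difference is at least $g$. Hence this experiment is within total variation $ne^{-g}\le0.01$ of the true experiment under either reward. For every $S$, it follows that in the noiseless experiment

$$\Pr(X\ge1/2,\ Y\le1/8)\ge1-2(0.1+0.01)=0.78.\tag{8}$$

**Step 4: The learner cannot locate $S$.** Draw $S$ uniformly and run the noiseless experiment. Call a review *tested* if it appears in the sample with the pair $\{y_1,y_2\}$. The tested reviews are independent of $S$. The only information that the labels give about $S$ is which tested reviews belong to it.

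Each review is tested with probability at most

$$n\cdot\frac qm\cdot2\cdot\frac{4q}{C}\cdot\frac{4P}{C'}\le\frac{96\log n\cdot Q^2P}{CC't}=\frac{3072\log n}{L}<0.01.$$

Call a group *exposed* if its member of $S$ is tested or more than half of its reviews are tested. The data determine which groups are exposed. By Markov's inequality, the fraction $Z$ of exposed groups satisfies $\mathbb EZ\le0.01+0.02$.

Condition on the data and on the learner's randomness. In an unexposed group, the member of $S$ is uniform among the untested reviews, of which there are at least $N/2$. The conditional mean of $X$ is therefore at most $Z+2Y$. Thus

$$\Pr(X\ge1/2,\ Y\le1/8)\le2\,\mathbb E\big[X\,\mathbf 1\{Y\le1/8\}\big]\le2(0.03+0.25)=0.56.$$

This contradicts Equation 8. ∎

# Appendix A-2

Here we prove the lemmas used in Appendix A-1. Write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. It is subadditive over products, and $H^2/2\le{\rm TV}\le H$.

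**Lemma A-2-1.** Let $\Gamma=1$ if $R<4\log n$, and let $\Gamma=R/2$ otherwise. Every attainable profile satisfies $\psi\ge\Gamma\psi_*/(160R)$.

Proof. We use Assouad's method. Fix $C\ge2$, and set $P=\psi_*(C)/40$ and $m=\lfloor d\rfloor$. Take $m$ reviews of mass $P/m$ each, with $\mu(y_1)=\mu(y_2)=2P/C$ and the remaining probability on $y_0$. Add a zero-reward review of mass $1-P$, as in Appendix A-1.

On each of the $m$ reviews, the reward is either $(0,R,R-\Gamma)$ or $(0,R-\Gamma,R)$. This gives $2^m\le e^d$ reward functions. Each has an optimal policy of coverage at most $1+C/2\le C$.

Consider two rewards that differ on one review. On that review, the squared Hellinger distance between their label distributions is at most $2$ for the pair $\{y_1,y_2\}$. It is at most $2e^{\Gamma-R}$ for the pairs $\{y_0,y_1\}$ and $\{y_0,y_2\}$. The distributions of the full samples therefore satisfy

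$$H^2\le\frac{nP}{m}\Big(\frac{16P^2}{C^2}+\frac{16Pe^{\Gamma-R}}{C}\Big)\le32\Big(\frac{P^3}{C^2t}+\frac{P^2e^{\Gamma-R}}{Ct}\Big)\le32\Big(\frac1{40^3}+\frac e{40^2}\Big)<\frac1{16}.$$

For $\Gamma=1$, we used $\psi_*(C)^2\le e^RCt$. For $\Gamma=R/2$, we used $e^{-R/2}\le n^{-2}\le t$. The total variation distance is thus at most $1/4$.

Let $W\in[0,1]$ be the probability that $\hat\pi$ misses the best response, averaged over the $m$ reviews. Draw the reward uniformly from the class. Pairing neighboring rewards gives $\mathbb EW\ge(1-1/4)/2=3/8$. Hence some reward has $\Pr(W\ge1/4)\ge1/8>0.1$. The gap is at least $\Gamma PW$, so $R\psi(C)\ge\Gamma P/4$. ∎

**Lemma A-2-2.** The profile $R\psi_*$ is balanced. For each $C_0\ge2$, so is the profile equal to $\psi_*(C_0)$ on $[2,C_0]$ and to $1$ beyond $C_0$.

Proof. If $\psi_*(C)<1$, then $\psi_*(C)$ equals $(C^2t)^{1/3}$ or $\sqrt{e^RCt}$. In either case,

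$$\sqrt{Ct\min\{e^R,C/\psi_*(C)\}}\le\psi_*(C).$$

For the first profile, the right side of Equation 3 is therefore at most $\psi_*(C')$, which equals the second term on the left. For the second profile, it is at most $\psi_*(C_0)$, which equals the first term on the left. ∎

# Appendix A-3

We prove Theorem 3.3, using the three lemmas in Appendix A-4. We suppress $x$ in the notation. The norm $\|\cdot\|$ is the $L^2$ norm under $x\sim\rho$ and independent responses from $\mu$.

Let $\ell(y,y')$ be the Hellinger distance between the label distributions under $r^*$ and $\hat r$. We condition on a dataset with $\|\ell\|\le2\sqrt t$. By Lemma A-4-1, this has probability at least $1-e^{-d}$.

**Step 1: Properties of the thresholds.** Assume $\psi(2)<1$, since the first bound is trivial otherwise. Equation 3 with $C=C'$ shows that $\psi(C)<1$ implies $Ct\le4$. Hence every $B_j$ is finite. Taking limits in Equation 3 gives

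$$\sqrt{B_it\min\{e^R,B_l/\epsilon_l\}}\le\epsilon_i+\epsilon_l/R\qquad(i\le l).\tag{9}$$

Put $M_k=\min\{e^R,K_k\}$. We claim that

$$K_kM_kt\le4\epsilon_k,\qquad\sqrt{B_iM_kt}\le2\epsilon_i+\epsilon_k/R\qquad(i\le k).\tag{10}$$

Choose $l\le k$ with $K_k=B_l/\epsilon_l$. Equation 9 for the pair $(l,l)$ gives $K_kM_kt\le4\epsilon_l$, which proves the first claim. If $i\le l$, the second claim follows from Equation 9. If $i>l$, it follows from

$$B_iM_kt\le\epsilon_iK_kM_kt\le4\epsilon_i\epsilon_l\le4\epsilon_i^2.$$

**Step 2: Setting up the comparison.** Fix a comparator $\pi$ of coverage at most $C$. If $\psi(C)>\epsilon_J$, then $\psi(C)>1/2$ and the bound is trivial. Otherwise, let $i$ be the least index with $\psi(C)\le\epsilon_i$. Then

$$\epsilon_i\le2\psi(C),\qquad C\le B_i\le\epsilon_iK_i.$$

Let $j$ be the selected index, let $k=\max\{i,j\}$, and let $(\hat y,\hat T)$ be the selected candidate. Let $(y^*,T^*)$ be the candidate representing $\pi$ in Lemma A-4-3. Define

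$$\Delta=r^*(y^*)-r^*(\hat y),\qquad\hat\Delta=\hat r(y^*)-\hat r(\hat y),\qquad D=U_{K_i}-U_{K_j}.$$

The gap to be bounded is $\mathbb E\Delta$. We also use the function

$$\Phi(a)=R\min\{a,1\}\ \text{ for }a\ge0,\qquad\Phi(a)=\max\{a,-1\}\ \text{ for }a<0.$$

It is nondecreasing and $R$-Lipschitz, and $\Phi(a)\ge a$ for all $a\le R$.

Let $\mathcal E=\{T^*\le K_i\}$. By Markov's inequality, its complement has probability at most $C/K_i$. On that complement, $\Delta\le R\le\Phi(D)+2R$.

On $\mathcal E$, the candidate $y^*$ is allowed at threshold $K_i$, and $T_{\min}\le T^*\le K_i$. Equation 4 therefore gives

$$\hat\Delta\le D+\frac{T^*}{K_i}-\frac{\hat T-T_{\min}}{K_j},\qquad\hat T\le2K_k.\tag{11}$$

**Step 3: Bounding the estimation error.** We show that

$$\mathbb E\Delta\le\mathbb E\Phi(D)+37R\epsilon_i+300\epsilon_k.\tag{12}$$

On $\mathcal E$, Lemma A-4-2 and Equation 11 give

$$\Delta\le\Phi(\Delta)\le\Phi(\hat\Delta)+6R\,\ell(y^*,\hat y)\le\Phi(D)+RT^*/K_i+6R\,\ell(y^*,\hat y).$$

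Take expectations and apply Lemma A-4-3(b) with threshold $2K_k$. Since $12\sqrt2<17$, we obtain

$$\mathbb E\Delta\le\mathbb E\Phi(D)+3RC/K_i+17R\sqrt{CK_kt}.\tag{13}$$

This derivation applies to arbitrary thresholds. Taking both thresholds equal to $K$ gives $D=0$ and proves Equation 5.

If $K_k\le e^R$, then Equations 10 and 13 imply Equation 12.

Suppose instead that $K_k>e^R$. Put $f=r^*-\hat r$ and $\xi(y)=\mathbb E_{y'\sim\mu}|f(y)-f(y')|$. Then $\Delta\le\hat\Delta+\xi(y^*)+\xi(\hat y)$. Lemma A-4-2 and Jensen's inequality give $\|\xi\|\le12\sqrt{e^Rt}$.

We have $(\hat T-T_{\min})/K_j\ge(\hat T-T^*)/K_k$ and $D\le\Phi(D)$. Hence Equation 11 gives, on $\mathcal E$,

$$\Delta\le\Phi(D)+2T^*/K_i+\xi(y^*)+\big(\xi(\hat y)-\hat T/K_k\big)_+.$$

By Lemma A-4-3(c) and Equation 10,

$$\mathbb E\Delta\le\mathbb E\Phi(D)+4R\epsilon_i+12\sqrt{B_ie^Rt}+72K_ke^Rt\le\mathbb E\Phi(D)+28R\epsilon_i+300\epsilon_k.$$

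This establishes Equation 12 in both cases.

**Step 4: Using the selection rule.** If $j>i$, then $k=j$ and $D\le U_{K_{j-1}}-U_{K_j}\le0$. Hence $\mathbb E\Phi(D)\le-G_j\le-300\epsilon_k$, and Equation 12 gives $\mathbb E\Delta\le37R\epsilon_i$.

If $j\le i$, then $k=i$, and every index above $j$ was rejected. Since $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$,

$$\mathbb E\Phi(D)\le R\sum_{l=j+1}^iG_l\le600R\epsilon_i.$$

In either case, $\mathbb E\Delta\le937R\epsilon_i\le2000R\psi(C)$. ∎

# Appendix A-4

Here we prove the lemmas used in Appendix A-3. The first is the standard likelihood bound for a finite class.

**Lemma A-4-1.** With probability at least $1-e^{-d}$, we have $\|\ell\|^2\le4t$.

Proof. Define $\ell_r$ like $\ell$, with $r$ in place of $\hat r$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $r$ has likelihood at least that of $r^*$ is at most $(1-\|\ell_r\|^2/2)^n$. This is at most $e^{-2d}$ when $\|\ell_r\|^2>4t$. A union bound over $\mathcal R$ finishes the proof. ∎

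**Lemma A-4-2.** Let $a,b\in[-R,R]$, and let $H$ be the Hellinger distance between Bernoulli distributions with means $\sigma(a)$ and $\sigma(b)$. Then

$$|\Phi(a)-\Phi(b)|\le6RH,\qquad|a-b|\le6e^{R/2}H.$$

Proof. Almost everywhere, $0\le\Phi'\le R\,\mathbf 1_{[-1,1]}\le6R\sigma'$. The first bound follows because $|\sigma(a)-\sigma(b)|\le H$.

For the second bound, let $h(s)=\sqrt{\sigma(s)}-\sqrt{\sigma(-s)}$. Then $|h(a)-h(b)|\le\sqrt2H$. On $[-R,R]$, we have $h'(s)\ge\frac12\sqrt{\sigma(s)\sigma(-s)}\ge\frac14e^{-R/2}$. Finally, $4\sqrt2<6$. ∎

**Lemma A-4-3.** Suppose that $C^\pi\le C$ for the density list, or that $\bar C^\pi\le C$ for the sampled list. There is a random candidate $(y^*,T^*)$ with $y^*\sim\pi(\cdot|x)$ that has the following properties, for every candidate $(\hat y,\hat T)$ chosen from the list and every $K>0$.

(a) $\mathbb ET^*\le C$.

(b) If $\ell\ge0$ and $\ell(y,y)=0$, then $\mathbb E[\ell(y^*,\hat y)\mathbf 1\{\hat T\le K\}]\le\sqrt{CK}\,\|\ell\|$.

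(c) If $\xi\ge0$, then $\mathbb E\xi(y^*)\le\sqrt C\,\|\xi\|$ and $\mathbb E(\xi(\hat y)-\hat T/K)_+\le K\|\xi\|^2/2$.

Proof. For either list, the first part of (c) follows from Cauchy–Schwarz, since $y^*\sim\pi$ and $\bar C^\pi\le C$.

*Density list.* Draw $y^*\sim\pi$. Part (a) is the definition of $C^\pi$. If $\hat T\le K$, then

$$\ell(y^*,\hat y)^2/T^*\le K\sum_{y,y'}\mu(y)\mu(y')\ell(y,y')^2.$$

Cauchy–Schwarz and (a) now give (b). The second part of (c) follows from $(\xi-1/(K\mu))_+\le K\mu\xi^2/4$, summed over responses.

*Sampled list.* The list is a Poisson process with intensity $\mu\otimes{\rm Leb}$. Let $w=\pi/\mu$, and let $(y^*,T^*)$ minimize $T/w(y)$ among the candidates with $w(y)>0$.

The points $(y,T/w(y))$ form a Poisson process with intensity $\pi\otimes{\rm Leb}$. Hence $y^*\sim\pi$, and $s^*=T^*/w(y^*)$ is an independent exponential variable of mean one. Thus $\mathbb ET^*=\mathbb Ew(y^*)=\bar C^\pi$, which proves (a).

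Given $(y^*,T^*)$, the other candidates form a Poisson process with the original intensity restricted to $\{T>s^*w(y)\}$. We sum over those of cost at most $K$ and use $\ell(y^*,y^*)=0$ to obtain

$$\mathbb E\big[\ell(y^*,\hat y)^2\,\mathbf 1\{\hat T\le K\}/w(y^*)\big]\le K\|\ell\|^2.$$

Cauchy–Schwarz gives (b). Finally, the expected sum of $(\xi(y)-T/K)_+$ over all candidates equals $K\|\xi\|^2/2$, which completes (c). ∎

# Appendix A-5

We prove the results of Section 4. One observation is used twice. If $R\ge\log n$, then $\sqrt{e^RCt}>2$, while the left side of Equation 3 is below $2$. In that case, $e^R$ may be deleted both from Equation 3 and from the definition of $\psi_*$.

**Proof of Corollary 4.1.** Part (i) follows from Lemmas A-2-1 and A-2-2 and Theorem 3.3.

For part (ii), first let $R<\log n$. Then $1\le A_*\le\log n$. The profile $2000R\psi_*$ is attainable, and part (i) supplies the lower bound.

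Now let $R\ge\log n$. Write $u=\psi_*(C)$ and $v=\psi_*(C')$. When $v<1$, we have $CC't=(uv)^{3/2}$. Equation 3 for $A\psi_*$ then reads

$$A^{3/2}(u+v/R)\ge u^{3/4}v^{1/4}\qquad\text{whenever }Av<1.\tag{14}$$

If $A=R^{1/6}$, this holds because $u^{3/4}(v/R)^{1/4}\le u+v/R$. If $A=t^{-1/21}$, it holds because $v/u\le t^{-1/3}/A=A^6$. Thus $A_*\psi_*$ is balanced, and Theorem 3.3 gives the upper bound.

For the lower bound, part (i) suffices if $A_*<2$. Otherwise, take

$$A=A_*/4,\qquad s=(2A)^6\in[1,R],\qquad C=2,\qquad C'=2s^{3/2}.$$

Since $t^{1/3}\le A_*^{-7}$, we have $v=su\le1/(40A_*)$. In particular, $v<1$ and $Av<1$. The left side of Equation 14 is at most $2A^{3/2}u$, while the right side equals $2^{3/2}A^{3/2}u$. Hence $(A_*/4)\psi_*$ is not balanced. By Theorem 3.2, every attainable multiple of $\psi_*$ has a factor greater than $A_*/(4L)$. ∎

**Proof of Corollary 4.2.** By Theorem 3.2, the profile $\phi=10^6(\log n)\psi$ is balanced. If $\phi\ge1$ everywhere, any $K$ works, so assume otherwise.

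Let $C\le C'$ with $\phi(C')<1$. Then $\phi(C')/R\le1/n$, which is at most half of the right side of Equation 3. Therefore

$$2\phi(C)\ge\sqrt{Ct\,C'/\phi(C')}.\tag{15}$$

Define $K=\sup\{C/\phi(C):\phi(C)<1\}$. It is at least $2$, and it is finite by Equation 15. Fix $C'$ with $\phi(C')<1$ and $K':=C'/\phi(C')\ge K/2$.

Consider any $C$ with $\phi(C)<1$. By the definition of $K$, we have $C/K\le\phi(C)$. If $C\le C'$, Equation 15 gives $\sqrt{CK't}\le2\phi(C)$. If $C>C'$, Equation 15 for the pair $(C',C')$ gives

$$\sqrt{CK't}\le2\sqrt{CC'}/K'\le4C/K\le4\phi(C).$$

In both cases, $C/K+\sqrt{CKt}\le(1+4\sqrt2)\phi(C)\le7\phi(C)$. ∎

**Proof of Proposition 4.3.** Let $g=2\log n$ and $p=1/(200n)$, so that $R\ge4g/p$. Take three equally likely reviews, two responses, and the class $\{r^*,r'\}$ defined below.

| Review | $\mu$ | $r^*$ | $r'$ |
|---|---|---|---|
| 1 | $(3/4,1/4)$ | $(0,R)$ | $(0,2g)$ |
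| 2 | $(1-p,p)$ | $(R,0)$ | $(0,R)$ |
| 3 | $(1/2,1/2)$ | $(0,g)$ | $(0,R)$ |

The optimal policy for $r^*$ has coverage at most $4$. With probability at least $1-2np-ne^{-g}-(5/6)^n\ge0.9$, the following all occur:

- The rare response to review 2 is never drawn.
- Every comparison of distinct responses agrees with the order of $r^*$.
- Review 3 appears at least once with distinct responses.

Pairs of identical responses contribute equally to both likelihoods. On the remaining pairs, the negative log-likelihood is at least $\log(1+n^{-2})$ for $r^*$ and at most $ne^{-2g}=n^{-3}$ for $r'$. Hence $\hat r=r'$.

On each review, a maximizer of the objective gives probability at least $1/2$ to the response with the strictly larger score $\hat r+\beta\log\mu-\lambda\varphi(1/\mu)$.

If $\max\{\beta,\lambda\}\ge2g$, the worse response to review 1 has the larger score, because $2g-(\beta+\lambda)\log3<0$. Otherwise, the worse response to review 2 has the larger score, because $R-(\beta+\lambda)/p>0$. Either mistake costs at least $\frac13\cdot\frac12\cdot R=R/6$. ∎
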